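# Imitating Complete-Data Dose-Finding Designs under Late-Onset Toxicities: A $(\log N)^{3/2}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-to-event designs assign doses while toxicity outcomes are pending, in the hope that the shortened trial behaves like its complete-data counterpart. We ask how short the trial can be if the joint law of all dose assignments and the selected dose must stay within Kullback–Leibler divergence $K$ of the complete-data law. Fix $K$ and the number of doses, and let patients be available on demand. Every complete-data design with $N$ patients can then be imitated in $O((\log N)^{3/2})$ expected assessment windows. For the worst-case design, with daily hazards in a compact box, we determine the optimal duration asymptotically within a factor of two. The order $(\log N)^{3/2}$ is also necessary for the likelihood continual reassessment method with single-patient cohorts, near steep dose-toxicity curves. Finally, suppose that enrollment may be suspended only when more than $c(n)$ of the $n$ patients at the current dose are inside their windows, where $c(n)$ is nondecreasing and $c(n)/n$ is nonincreasing. Every design has a version that keeps all almost-sure properties of its dose sequence if and only if $\sum_n c(n)^2/n^3<\infty$. The constructions use randomized surrogate outcomes and serve as theoretical benchmarks.

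## 1. Introduction

A phase I oncology trial searches for the maximum tolerated dose (MTD) by treating patients in sequence and watching each of them for dose-limiting toxicity (DLT) during an assessment window. A *complete-data design*, such as the continual reassessment method (CRM; O'Quigley and Shen, 1996), uses all earlier outcomes to choose the next dose. Run as written, it needs a number of windows proportional to the sample size $N$. Look-ahead rules avoid some of this waiting (Thall et al., 1999). *Time-to-event designs*, such as TITE-CRM (Cheung and Chappell, 2000), avoid more by acting on incomplete follow-up.

Zhou and Ji (2020) organize these designs into a common framework, and their paper leaves two general questions. First, their simulations show a trade-off between speed and agreement with the complete-data design, but the best possible trade-off is not identified. Second, they expect the large-sample properties of a complete-data design to survive when few outcomes are pending. They prove convergence for interval-based, curve-free designs when the pending fraction vanishes, and they single out curve-based designs for further study.

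In this article, we address both questions for arbitrary complete-data designs. We measure agreement by the divergence $K$ between the laws of the two entire dose sequences. With $J$ doses and patients available on demand, the results are as follows.

1. Every design can be imitated in at most $1+\sqrt{2/K}\,\{J(1+\log N)\}^{3/2}$ expected windows, in every scenario, for any $0<K\le J(1+\log N)/2$ (Theorem 4.1).
2. For fixed $J\ge2$ and $K$, and hazards in a compact box, the optimal duration for the worst-case design lies asymptotically between one half of and one times
$$\Big(\sum_z \bar w_z^{2/3}\Big)^{3/2}\frac{(\log N)^{3/2}}{\sqrt{8K}}.$$
Here $\bar w_z$ is an explicit *effective window* (Theorem 4.2).
3. Near steep curves, any design that takes $o((\log N)^{3/2})$ expected time has worst-case total variation distance tending to one from the likelihood CRM with single-patient cohorts (Theorem 4.3).
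4. For regular suspension thresholds $c(n)$, all almost-sure properties of the dose sequence can be retained, for every design, exactly when $\sum c(n)^2/n^3<\infty$. A vanishing pending fraction is not enough (Theorem 4.4).

The exponent $3/2$ has a short explanation. Suppose a fraction $f$ of the outcomes is pending. Each doubling of the sample size then takes about $1/f$ windows and costs about $f^2$ in divergence. There are about $\log N$ doublings, so $f$ must be of order $(\log N)^{-1/2}$.

Earlier theory for delayed responses treats particular designs and particular limit theorems (Bai et al., 2002; Hu et al., 2008). For example, Zhang and Zhang (2026) retain the efficiency of one response-adaptive design with groups of size $o(n^{1/2-\varphi})$. Reductions for bandits apply to general algorithms, but they preserve regret and not the order of the assignments (Joulani et al., 2013).

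The closest idea is *sample amplification* (Axelrod et al., 2020, 2022), which turns a fixed sample into a slightly larger one with nearly the correct law. Our first construction adapts their device of hiding synthetic observations at random positions. Here the outcomes must be produced in order, ahead of the real data, and at all sample sizes at once. The lower bounds must also cover adaptively chosen enrollment dates and censored observations.

Section 2 sets up the problem, and Section 3 describes two classes of designs. Section 4 states the results. Sections 5 and 6 discuss their scope. Proofs are collected in the appendix.

## 2. A Framework for Imitating Complete-Data Designs

### 2.1. Setup

Time is counted in days, and the window has integer length $W\ge1$. A patient treated at dose $z\in\{1,\dots,J\}$ has a time to DLT $T\in\{1,\dots,W,\infty\}$ and an outcome $Y=1(T\le W)$. Given the dose, $T$ is independent of the past. A *scenario* $h$ specifies the daily hazards
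$$h_{z,a}=\Pr(T=a\mid T\ge a,\ Z=z)\in(0,1),\qquad a=1,\dots,W.$$
At dose $z$, write
$$p_z=\Pr(Y=1),\qquad \sigma_z^2=p_z(1-p_z),\qquad \rho_z(a)=\Pr(T\le a\mid Y=1).$$
We call $\rho_z$ the onset distribution.

A complete-data design $\mathcal A^*$ is any rule, possibly randomized, that maps the previous doses and binary outcomes to the next dose, or to a decision to stop and select an MTD (or none). It treats at most $N$ patients. Cohorts and safety rules may be part of the rule.

A time-to-event design $\mathcal A$ is any rule, possibly randomized, that chooses enrollment dates $0=\tau_1\le\tau_2\le\cdots$, doses and a final selection from the follow-up observed so far. Patients are available on demand, and several may enter on the same day. The duration $\mathrm{Dur}$ is the date by which all windows have closed and the selection has been made.

### 2.2. Compatibility in Distribution

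The *dose record* of a trial is the ordered sequence $Z_1,Z_2,\dots$ of assigned doses, together with the final selection. Let $P_h$ and $Q_h$ be its laws under $\mathcal A^*$ and $\mathcal A$.

**Definition 2.1.** For a set $\Theta$ of scenarios and $K>0$, let
$$\mathrm{Dur}^*(\mathcal A^*,K,\Theta)=\inf\Big\{\sup_{h\in\Theta}\mathrm E_h\mathrm{Dur}\ :\ \sup_{h\in\Theta}\mathrm{KL}(Q_h\|P_h)\le K\Big\},$$
where the infimum is over all time-to-event designs.

By Pinsker's inequality, the two trials can then be coupled so that, with probability at least $1-\sqrt{K/2}$, every patient receives the same dose in both and the same MTD is selected. The criterion therefore controls all allocation and selection percentages at once, as well as each patient's probability of overdose or DLT.

### 2.3. The Effective Window

After $a$ days, a patient is DLT-free with probability $1-p_z\rho_z(a)$. Such a patient has conditional DLT probability $p_z\{1-\rho_z(a)\}/\{1-p_z\rho_z(a)\}$. The unresolved fraction of the variance of $Y$ is thus
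$$u_z(a)=\frac{\mathrm E\,\mathrm{Var}(Y\mid a\text{ days of follow-up})}{\sigma_z^2}=\frac{1-\rho_z(a)}{1-p_z\rho_z(a)}.$$
The *effective window* is $w_z=\sum_{a=0}^{W-1}u_z(a)$. It lies between the mean onset time and $W$. For uniform onset with $W=28$ and $p_z=0.3$, it is about 16 days.

## 3. Two Classes of Surrogate-Outcome Designs

Represent the patients at each dose by an independent i.i.d. list of DLT times. From each list, using independent randomization, we build a binary *surrogate stream*. We then run $\mathcal A^*$, reporting the $n$th surrogate at dose $z$ as the outcome of the $n$th patient at that dose.

The dose record is the same randomized function of the surrogate streams as it is, under $\mathcal A^*$, of the real outcomes. By data processing,
$$\mathrm{KL}(Q_h\|P_h)\le\sum_{z=1}^J\mathrm{KL}\big(\text{first }N\text{ surrogates at dose }z\ \big\|\ \mathrm{Bernoulli}(p_z)^{\otimes N}\big).\tag{3.1}$$
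It suffices to describe one dose, so we drop the index $z$.

### 3.1. Resampling Designs

Fix $f_1=0$ and $f_n\in[0,1/2]$ for $n\ge2$. With probability $f_n$, the $n$th surrogate is a copy of a real outcome chosen uniformly from those already used. Otherwise it is the earliest real outcome not yet used. If the window of that patient is still open, enrollment pauses for $W$ days.

Let $I_n$ be the number of copies among the first $n$ surrogates. These surrogates use only the first $n-I_n$ real outcomes.

### 3.2. Life-Table Designs

The second construction also uses partial follow-up. Put
$$S_a=\prod_{b\le a}(1-h_b),\qquad g_a=\frac{\partial p}{\partial h_a}=\prod_{b\ne a}(1-h_b),\qquad v_a=\frac{g_a^2h_a(1-h_a)}{S_{a-1}}.$$
The number $v_a$ is the variance of the day-$a$ increment of the martingale $\mathrm E(Y\mid a\text{ days of follow-up})$. Hence $\sum_av_a=\sigma^2$ and $\sum_aav_a=\sigma^2w$. For a small growth rate $\lambda>0$, define $\gamma(h)>0$ by
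$$\gamma(h)^2=\sigma^{-2}\sum_ae^{\lambda a}v_a=1+\lambda w+O(\lambda^2).\tag{3.2}$$

Let $L=\log N$. The first $m_0=\lceil e^{\sqrt L}\rceil$ patients at the dose form a start-up stage. They are handled by resampling with $f_n=L^{-1/2}$ for $n\ge2$, and enrollment then pauses for $W$ days.

Later patients at the dose form batches of sizes $\Delta_k=\lceil\lambda m_0e^{\lambda k}\rceil$, $k\ge1$. Enrollment pauses for one day whenever a batch is filled. Write $m_k=m_0+\Delta_1+\dots+\Delta_k$.

For $k\le W$, the surrogates of batch $k$ are independent Bernoulli draws with the DLT rate of the start-up stage. For $k>W$, they are generated in three steps.

1. From the first $m_{k-W-1}$ patients, compute the empirical hazards $\hat h$ and the DLT rate $\hat p$.
2. For $a=1,\dots,W$, let $R_a$ be the number of patients in batch $k-a$ who are DLT-free after $a-1$ days. Let $D_a$ be the number of them with a DLT on day $a$. Set
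$$\check p=1-\prod_a\Big(1-\frac{D_a}{R_a}\Big),\qquad U=\Delta_k\Big\{\hat p+\frac{\check p-\hat p}{\gamma(\hat h)}\Big\}.$$
3. Add to $\lfloor U\rfloor$ a uniform integer from $\{1,\dots,\lceil\Delta_k^{1/4}\rceil\}$, and truncate the result to $[0,\Delta_k]$. Place this many surrogate DLTs uniformly at random in the batch. Place none if $U$ is undefined.

When batch $k$ begins, batch $k-a$ has been followed for at least $a$ days. All the required data are therefore available.

## 4. Design Properties

### 4.1. Trial Duration

The first result holds at every sample size.

**Theorem 4.1 (universal imitation).** *Let $\mathcal L=J(1+\log N)$ and $0<K\le\mathcal L/2$. For every complete-data design, the resampling design with $f_n=\sqrt{K/(2\mathcal L)}$ for $n\ge2$ satisfies, in every scenario,*
$$\mathrm{KL}(Q_h\|P_h)\le K,\qquad \mathrm E_h\mathrm{Dur}\le W\big(1+\sqrt{2/K}\;\mathcal L^{3/2}\big).$$

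The proof is in Appendix A.1. The next result shows that life-table designs are within a factor of two of optimal in the worst case.

**Theorem 4.2 (optimal duration).** *Fix $J\ge2$, $W$ and $K>0$. Let $\Theta$ be a compact box with nonempty interior in $(0,1)^{JW}$. Put $\bar w_z=\max_\Theta w_z$ and*
$$\mathsf D_N=\Big(\sum_{z=1}^J\bar w_z^{2/3}\Big)^{3/2}\frac{(\log N)^{3/2}}{\sqrt{8K}}.$$
*As $N\to\infty$,*
$$\big(\tfrac12-o(1)\big)\mathsf D_N\le\sup_{\mathcal A^*}\mathrm{Dur}^*(\mathcal A^*,K,\Theta)\le(1+o(1))\mathsf D_N.$$
*Life-table designs attain the upper bound. The lower bound holds even if the time-to-event design is told the onset distributions.*

See Appendices A.2 and C.3. In particular, knowing the onset distributions improves the worst-case duration by at most a factor of two asymptotically.

### 4.2. The Continual Reassessment Method

The lower bound in Theorem 4.2 uses a specially constructed design. The same order is needed for a standard one.

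Consider the working model $p_z=s_z^\alpha$, with skeleton $0<s_1<\dots<s_J<1$ and target $p^*\in(0,1)$. Define $\alpha_1<\dots<\alpha_{J-1}$ by $s_z^{\alpha_z}+s_{z+1}^{\alpha_z}=2p^*$. Let $\hat\alpha_n\in[0,\infty]$ be the maximum likelihood estimate after $n$ patients. The recommended dose is the one with fitted toxicity closest to $p^*$, namely $1+\#\{z:\hat\alpha_n>\alpha_z\}$.

By *the CRM* we mean the design that starts at dose 1, treats $N$ patients one at a time, and follows this recommendation without skipping doses in escalation.

Fix $d\in\{1,\dots,J-1\}$ and put $q_z=s_z^{\alpha_d}$. The open set of *steep* curves is
$$\mathcal P_d=\{p\in(0,1)^J:\ p_z<q_z\text{ for }z\le d,\ \ p_z>q_z\text{ for }z>d\}.$$
For example, Scenario 13 of Zhou and Ji (2020), with their skeleton, lies in $\mathcal P_2$.

**Theorem 4.3 (CRM).** *Let $\Theta$ be a neighborhood of a scenario whose toxicity vector $p^0$ lies in $\mathcal P_d$. Let $w_*=\sum_{a=0}^{W-1}\min_zu_z(a)$ in that scenario.*

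*(1) There is $c_0>0$, depending only on $p^0$, the skeleton and the target, such that for every $K>0$,*
$$\liminf_{N\to\infty}\frac{\mathrm{Dur}^*(\mathrm{CRM},K,\Theta)}{(\log N)^{3/2}}\ge\frac{c_0w_*}{\sqrt K}.$$

*(2) If a sequence of time-to-event designs has $\sup_\Theta\mathrm E_h\mathrm{Dur}=o((\log N)^{3/2})$, then $\sup_\Theta\mathrm{TV}(Q_h,P_h)\to1$.*

The proof is in Appendix C.2. On a steep curve, the allocation counts of the CRM behave like an efficient estimator of a function of $p$. Pending outcomes inflate the error of this estimator, and the inflation becomes detectable when it is accumulated over all sample sizes.

### 4.3. Large-Sample Convergence Properties

Now let the trial continue indefinitely, so that $P_h$ and $Q_h$ are laws of infinite dose sequences. Absolute continuity, $Q_h\ll P_h$, says exactly that every almost-sure property of the complete-data dose sequence is retained. Examples include convergence to the MTD and limits of allocation proportions, whenever the complete-data design has them.

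Let $z$ be the dose of the latest patient. Let $N_z$ be the number of patients treated there, and $r_z$ the number of them enrolled fewer than $W$ days ago. A design *obeys the threshold $c$* if, on every day, it stops enrolling only when $r_z>c(N_z)$. This is a version of the fixed suspension rule reviewed by Zhou and Ji (2020).

**Theorem 4.4 (dichotomy).** *Let $c(n)>0$ be nondecreasing, with $c(n)/n$ nonincreasing.*

*(1) If $\sum_nc(n)^2/n^3<\infty$, every complete-data design has a time-to-event version that obeys $c$ and satisfies $Q_h\ll P_h$ in every scenario.*

*(2) If $\sum_nc(n)^2/n^3=\infty$, take $\mathcal A^*$ to be the CRM and fix the onset distributions. For every design that obeys $c$, the laws $Q_h$ and $P_h$ are mutually singular for Lebesgue-almost every $p\in\mathcal P_d$.*

The proof is in Appendix D. The form of the result recalls the dichotomy of Kakutani (1948).

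For $c(n)=n/(1+\log n)^\gamma$ with $0<\gamma\le1$, the condition is $\gamma>1/2$. Thus the assumption $r_z=o(N_z)$, which suffices for the convergence theorem of Zhou and Ji (2020), does not suffice to transfer all large-sample properties.

## 5. Practical Considerations

**Accrual.** The surrogate streams do not depend on the enrollment dates. If patients arrive gradually, the divergence bounds are unchanged, and the upper bounds on duration apply to the total time spent in suspension.

**Safety.** The guarantees concern the law of the dose record. Both the assignments and the final selection use surrogates. An individual decision can therefore be incompatible with the real outcomes in the sense of Zhou and Ji (2020), and the response to an observed DLT can be delayed. Adding a safety rule based on the real data changes the law, in total variation, by at most the probability that the rule intervenes.

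**Sample size.** At the sizes usual in phase I, the bounds promise no saving for small $K$. They describe what is attainable as trials grow. Theorems 4.1, 4.2 and 4.4(1) do not use the ordering of the doses, so they also apply to larger response-adaptive trials with binary outcomes.

## 6. Concluding Remarks

For a fixed number of doses and a fixed divergence, order $(\log N)^{3/2}$ windows suffice to imitate any complete-data design. No smaller order suffices for the CRM near steep curves. We have not closed the factor of two in Theorem 4.2. Our lower bound for the CRM covers its likelihood version with single-patient cohorts, and other particular designs may admit faster imitation.

## Appendix A. Upper Bounds on Trial Duration

Throughout the appendix, $L=\log N$, and $C$ denotes a constant that may change from line to line.

### A.1. Resampling Designs

We use two elementary bounds:
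$$\mathrm{KL}(\mathrm{Bernoulli}(q)\|\mathrm{Bernoulli}(p))\le\frac{(q-p)^2}{p(1-p)},\qquad \mathrm E\frac1{1+\mathrm{Bin}(m,q)}\le\frac1{(m+1)q}.\tag{A.1}$$

**Lemma A.1.** *The divergence of the first $N$ resampled surrogates from $\mathrm{Bernoulli}(p)^{\otimes N}$ is at most $2\sum_{n=2}^Nf_n^2/(n-1)$.*

*Proof.* Condition on the randomization and the real outcomes used for the first $n-1$ surrogates. Let $k=n-1-I_{n-1}$, and let $\bar Y_k$ be the mean of these real outcomes. The next real outcome is independent of them. So surrogate $n$ is conditionally Bernoulli with mean $p+f_n(\bar Y_k-p)$.

The count $k$ is independent of the real outcomes and stochastically dominates $1+\mathrm{Bin}(n-2,1/2)$. By (A.1), the expected conditional divergence is at most
$$f_n^2\,\mathrm E(1/k)\le\frac{2f_n^2}{n-1}.$$
By convexity, conditioning only on the earlier surrogates cannot increase it. The chain rule completes the proof. ∎

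*Proof of Theorem 4.1.* Write $f=\sqrt{K/(2\mathcal L)}\le1/2$. Lemma A.1 and (3.1) give divergence at most $2f^2\mathcal L=K$.

Suppose a dose causes a pause at surrogate $n$, and its previous pause was at surrogate $m$, with $m=0$ if there was none. The first $m$ windows at this dose have closed, so $n-I_n\ge m+1$. Hence
$$\sum_{j=m+1}^n\frac1{1+I_j}\ge\frac{n-m}{1+I_n}\ge1.$$
The dose therefore causes at most $\sum_{j\le N}(1+I_j)^{-1}$ pauses. Since $I_j\sim\mathrm{Bin}(j-1,f)$, the mean of this sum is at most $(1+\log N)/f$. Summing over doses and adding the last window gives $\mathrm E\,\mathrm{Dur}\le W(1+\mathcal L/f)$. ∎

### A.2. Life-Table Designs

**Lemma A.2.** *Let $\lambda=\lambda_0/\sqrt L$ with $\lambda_0>0$ fixed. Uniformly over compact sets of hazards, the first $N$ life-table surrogates have divergence at most $\lambda_0^2w^2/8+o(1)$. The pauses caused by the dose have expected total length at most $L^{3/2}/\lambda_0+O(L)$.*

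*Proof.* Since $\lambda\ge1-e^{-\lambda}$, we have $m_k\ge m_0e^{\lambda k}$. So there are at most $L/\lambda+1$ batches, and
$$\Delta_k/m_{k-W-1}\le(1+o(1))\lambda\quad\text{uniformly in }k>W.\tag{A.2}$$
By Section A.1, the start-up stage has $O(L)$ expected pauses and divergence $O(L^{-1/2})$. This proves the claim about pauses. By (A.1), batches $k\le W$ contribute at most $\sum_{k\le W}\Delta_k/m_0=o(1)$ to the divergence.

Let $\mathcal G_k$ be generated by the start-up data, the first $k-j$ days of follow-up of each batch $j<k$, and the randomization used through batch $k$. The surrogates through batch $k$ are $\mathcal G_k$-measurable.

Fix $k>W$ and write $\Delta=\Delta_k$. Let $\pi$ be the conditional mass function of the number of surrogate DLTs in batch $k$, given $\mathcal G_{k-1}$. Let $\pi_0$ be the $\mathrm{Bin}(\Delta,p)$ mass function. The positions are uniform, so the chain rule and convexity bound the contribution of this batch by $\mathrm E\,\mathrm{KL}(\pi\|\pi_0)$. We always have $-\log\pi_0\le C\Delta$, and hence $\mathrm{KL}(\pi\|\pi_0)\le C\Delta$.

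Put $\delta=\Delta^{-1/2}\log\Delta$. Call a probability *negligible* if it is smaller than every power of $1/\Delta$, and let $\tilde O$ hide powers of $\log\Delta$. The quantities $\hat h$ and $R_a$ are $\mathcal G_{k-1}$-measurable. By Hoeffding's inequality, except with negligible probability,
$$|\hat h_a-h_a|\le\delta,\qquad|R_a/\Delta_{k-a}-S_{a-1}|\le\delta\qquad\text{for all }a.$$

Condition on such a value of $\mathcal G_{k-1}$. The $D_a$ are then independent $\mathrm{Bin}(R_a,h_a)$ variables, and $|D_a/R_a-h_a|\le\delta$ except with negligible probability. Taylor expansion gives
$$U=\mu+\frac\Delta\gamma\sum_ag_a\Big(\frac{D_a}{R_a}-h_a\Big)+\tilde O(1),\qquad\mu=\Delta p+\Delta\Big(1-\frac1\gamma\Big)(\hat p-p),$$
where $\gamma=\gamma(h)$. The middle term is a sum of independent, bounded, centered variables. Since $R_a=\Delta e^{-\lambda a}S_{a-1}(1+O(\delta))$, its variance is $\Delta\sigma^2(1+O(\delta))$ by (3.2).

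By the Berry–Esseen theorem, the distribution function of $U$ is within $\tilde O(\Delta^{-1/2})$ of that of $\mathrm N(\mu,\Delta\sigma^2)$. Let $\phi$ be the density of this normal law, and $\phi_0$ the density of $\mathrm N(\Delta p,\Delta\sigma^2)$.

Let $A=\{s:|s-\Delta p|\le C\sqrt\Delta\log\Delta\}$, with $C$ so large that $\pi$ and $\phi$ have negligible mass outside $A$. With $j=\lceil\Delta^{1/4}\rceil$, integers $s\in A$ satisfy
$$\pi(s)=j^{-1}\Pr(s-j\le U<s)=\phi(s)+\tilde O(\Delta^{-3/4}).$$
On $A$, Stirling's formula gives $\log\pi_0=\log\phi_0+\tilde O(\Delta^{-1/2})$, and $|\log\phi_0|=\tilde O(1)$.

The function $x\log x$ has modulus of continuity $O(\varepsilon\log(1/\varepsilon))$ on $[0,1]$, and $A$ contains $\tilde O(\sqrt\Delta)$ integers. Therefore
$$\mathrm{KL}(\pi\|\pi_0)\le\sum_{s\in A}\phi(s)\log\frac{\phi(s)}{\phi_0(s)}+\tilde O(\Delta^{-1/4})=\frac{(\mu-\Delta p)^2}{2\Delta\sigma^2}+\tilde O(\Delta^{-1/4}).$$
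The last step replaces the sum by an integral. This is valid because the summand has derivative $\tilde O(1/\Delta)$ on $A$.

Now $\mathrm E(\hat p-p)^2=\sigma^2/m_{k-W-1}$. By (3.2) and (A.2), the batch contributes at most
$$(1+o(1))\lambda^3w^2/8+C\Delta_k^{-1/5}.$$
Sum over at most $L/\lambda+1$ batches, and note that $\sum_k\Delta_k^{-1/5}\le C\lambda^{-1}(\lambda m_0)^{-1/5}\to0$. ∎

*Proof of the upper bound in Theorem 4.2.* Let $\Omega=\sum_z\bar w_z^{2/3}$ and $0<K'<K$. At dose $z$, take $\lambda_0=(8K'/\Omega)^{1/2}\bar w_z^{-2/3}$. By Lemma A.2 and (3.1), the divergence is at most $K'+o(1)$, and the expected duration is at most $\Omega^{3/2}L^{3/2}/\sqrt{8K'}+O(L)$. Both bounds are uniform in $\mathcal A^*$ and $h\in\Theta$. Let $K'\uparrow K$. ∎

## Appendix B. Tools for the Lower Bounds

### B.1. Missing Information

Fix the onset distributions, a vector $p^0$ and weights $\kappa_z\in[0,1]$. Consider the family
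$$\operatorname{logit}p_z(t)=\operatorname{logit}p_z^0+\kappa_zt,\qquad t\in\mathbb R.\tag{B.1}$$
Let $\mathcal D_n$ contain the design's random seed and everything observed up to and including the assignment of patient $n$.

Doses and dates are functions of the seed and earlier observations. The likelihood of $t$ given $\mathcal D_n$ is therefore a product over patients. An observed DLT contributes a factor proportional to $p_{Z_i}$, and any other patient contributes $1-p_{Z_i}\rho_{Z_i}(\tau_n-\tau_i)$.

In terms of $y=\operatorname{logit}p$, these factors are $e^y/(1+e^y)$ and $\{1+(1-\rho)e^y\}/(1+e^y)$. So the first four derivatives of the log-likelihood $\ell_n$ are $O(n)$, uniformly in $t$, and
$$-\ell_n''=V_n-\Lambda_n,\qquad V_n=\sum_{i\le n}\kappa_{Z_i}^2\sigma_{Z_i}^2,\qquad\Lambda_n=\sum_{i\le n}\kappa_{Z_i}^2\mathrm{Var}_t(Y_i\mid\mathcal D_n).\tag{B.2}$$
This is the missing-information identity of Louis (1982).

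The next lemma is a sequential, exponential form of the van Trees inequality (see Gill and Levit, 1995).

**Lemma B.1.** *Let $t\sim\mathrm N(0,1/\varsigma)$. Suppose that, for increasing $\sigma$-fields $\mathcal D_n$, its posterior density is proportional to $\exp\{\ell_n(t)-\varsigma t^2/2\}$. Let $G_n(\cdot)$ be $\mathcal D_n$-measurable functions. Assume that $G_n$, its first three derivatives and the first four derivatives of $\ell_n$ are bounded by a constant times $n$. Put $\psi_n=G_n^2+2G_n'-\ell_n''$. For finitely many deterministic weights $\beta_n\ge0$,*
$$\log\mathrm E\exp\Big\{-\sum_n\beta_n\psi_n(t)\Big\}\le\sum_n\beta_n\Big(\varsigma+C\sum_{m\le n}\beta_mm^2\Big).$$

*Proof.* The assumptions give $|\psi_m''|\le Cm^2$. Put $F_n=\sum_{m\le n}\beta_m\psi_m$ and $B_n=\varsigma+C\sum_{m\le n}\beta_mm^2$. Given $\mathcal D_n$ and $s\in[0,1]$, let $f_s$ be the density proportional to
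$$\exp\{\ell_n-\varsigma t^2/2-F_{n-1}-s\beta_n\psi_n\}.$$
It has Gaussian tails, so integration by parts yields
$$0\le\int\{G_n-(\log f_s)'\}^2f_s=\int\{G_n^2+2G_n'-(\log f_s)''\}f_s\le\int\psi_nf_s+B_n.$$
Consequently,
$$\frac{d}{ds}\log\mathrm E(e^{-F_{n-1}-s\beta_n\psi_n}\mid\mathcal D_n)=-\beta_n\int\psi_nf_s\le\beta_nB_n.$$
Integrating over $s$ and taking expectations gives $\mathrm Ee^{-F_n}\le e^{\beta_nB_n}\mathrm Ee^{-F_{n-1}}$. Iterate this bound. ∎

For the rest of Appendices B and C, set $n_0=\lceil L^5\rceil$ and $\beta_n=1/\{n(n+1)\}$, and define
$$\Gamma=\sum_{n=n_0}^N\beta_n(G_n^2-V_n),\qquad\Phi=\sum_{n=n_0}^N\beta_n\Lambda_n,\qquad F=\sum_{n=n_0}^N\beta_n\psi_n.$$
Take $\varsigma=L$, and let $\mathcal I=\{|t|\le L^{-1/4}\}$. Its complement has probability $O(e^{-\sqrt L/2})$.

Lemma B.1 gives $\log\mathrm Ee^{-\theta F}\le\theta L/n_0+C\theta^2L$ for $\theta>0$. Apply Jensen's inequality on $\mathcal I$ with $\theta=1/L$, and Markov's inequality with $\theta=L^{-1/2}$. This yields
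$$\mathrm E(F\mid\mathcal I)\ge-C,\qquad\max(-F,0)=O_P(\sqrt L).\tag{B.3}$$

### B.2. Missing Information in a Short Trial

**Lemma B.2.** *Fix a scenario. Let $u$ be nonincreasing, with $u(0)=1$ and $u(a)=0$ for $a\ge W$, and put $w=\sum_{a\ge0}u(a)$. Suppose $\kappa_z^2\sigma_z^2u_z\ge vu$ at every dose used, where $v>0$. For any design treating $N$ patients and any $0<y<1/W$,*
$$\Phi\ge v\Big\{y\log\frac N{n_0}-\frac{y^2(\tau_N-\tau_1+W)}{2w(1-Wy)}\Big\}-\mathcal E,$$
*where $\mathcal E\ge0$ and $\mathrm E\,\mathcal E\le CW$. The same holds for a deterministic subsequence of patients, renumbered consecutively.*

*Proof.* For each $a<W$, the sums
$$\sum_{i\le m}\kappa_{Z_i}^2\big\{\mathrm{Var}(Y_i\mid a\text{ days of follow-up})-\sigma_{Z_i}^2u_{Z_i}(a)\big\}$$
form a martingale in $m$ with increments bounded by one. The patients $i\le n$ with $\tau_n-\tau_i=a$ form an interval. Doob's maximal inequality therefore gives
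$$\Lambda_n\ge v\sum_{i\le n}u(\tau_n-\tau_i)-\mathcal E_n,\qquad \mathcal E_n\ge0,\quad\mathrm E\,\mathcal E_n\le4W\sqrt n.$$
Put $\mathcal E=\sum_n\beta_n\mathcal E_n$.

Write $u(a)=\sum_{j=1}^W\omega_j1(a<j)$, where $\omega_j\ge0$, $\sum\omega_j=1$ and $\sum j\omega_j=w$. For each $j$, cut the calendar into at most $(\tau_N-\tau_1+W)/j$ periods of $j$ days.

Suppose the patients $n\ge n_0$ in one period are $m+1,\dots,m'$, and put $x=\log\{(m'+1)/(m+1)\}$. Their contribution to $\sum_n\beta_n\sum_{i\le n}1(\tau_n-\tau_i<j)$ is at least
$$\sum_{n=m+1}^{m'}\frac{n-m}{n(n+1)}\ge\int_{m+1}^{m'+1}\frac{s-m-1}{s^2}\,ds=x-1+e^{-x}.$$
For $0<y_j<1$, minimizing over $x$ shows that
$$x-1+e^{-x}-y_jx\ge-y_j-(1-y_j)\log(1-y_j)\ge-\frac{y_j^2}{2(1-y_j)}.$$
The values of $x$ over all periods sum to $\log\{(N+1)/n_0\}$. Take $y_j=yj/w\le Wy$, sum over the periods, and average over $j$ with weights $\omega_j$. ∎

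### B.3. Fluctuations under Complete Data

**Lemma B.3.** *For each $N$, let $M_n$ be a martingale started at zero, with increments bounded by one, conditional variances at most $v+o(1)$, and predictable variation $V_n$. Let $G_n=M_n+X_n$ and $\Xi=\sum_{n=n_0}^NX_n^2/n^2$. If $\mathrm Ee^{b\Xi}\to1$ for some $b>0$, then for every $x>0$,*
$$\limsup_{N\to\infty}\log\mathrm Ee^{x\Gamma/\sqrt L}\le2x^2\big(v+\sqrt{v/b}\big)^2.$$

*Proof.* Let $\xi_i$ be the increments and $v_i$ their conditional variances. Summation by parts gives
$$\Gamma_M:=\sum_{n=1}^N\beta_n(M_n^2-V_n)=\sum_{i=1}^N\Big(\sum_{n=i}^N\beta_n\Big)(2M_{i-1}\xi_i+\xi_i^2-v_i).\tag{B.4}$$
Since $\sum_{n\ge i}\beta_n=1/i$, the summands on the right are martingale differences bounded by 2. For fixed $v'>v$ and large $N$, their predictable variation satisfies
$$\langle\Gamma_M\rangle\le(v+o(1))\sum_i\frac{(2|M_{i-1}|+1)^2}{i^2}\le4v'(\Gamma_M+v'L)+C.$$
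The exponential supermartingale inequality gives $\mathrm E\exp\{\theta\Gamma_M-\frac12\theta^2e^{2\theta}\langle\Gamma_M\rangle\}\le1$. Hence
$$\log\mathrm E\exp\{(\theta-2v'\theta^2e^{2\theta})\Gamma_M\}\le\theta^2e^{2\theta}(2v'^2L+C).$$
Letting $v'\downarrow v$, we obtain $\limsup\log\mathrm Ee^{x_N\Gamma_M/\sqrt L}\le2x^2v^2$ whenever $x_N\to x$.

For $0<\varepsilon\le1$, we have $G_n^2\le(1+\varepsilon)M_n^2+2X_n^2/\varepsilon$. Thus
$$\Gamma\le(1+\varepsilon)\Gamma_M+2\log n_0+\varepsilon(v+o(1))L+2\Xi/\varepsilon.$$
Apply Hölder's inequality with conjugate exponents $r,r'$ and $\varepsilon=2r'x/(b\sqrt L)$. The required limit superior is at most $2x^2(rv^2+r'v/b)$. Optimizing over $r$ gives the result. ∎

We will combine these lemmas with the Donsker–Varadhan inequality. For any bounded function $H$ of the dose record,
$$\mathrm{KL}(Q\|P)\ge\mathrm E_QH-\log\mathrm E_Pe^H.\tag{B.5}$$
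The function $H$ may depend on the scenario.

## Appendix C. Lower Bounds on Trial Duration

### C.1. The CRM on a Steep Curve

Take $\kappa_z$ proportional to $-\log s_z/(1-q_z)$, scaled so that $\max_z\kappa_z=1$. The working log-likelihood is concave in $\alpha$. Its derivative at $\alpha_d$ is a positive constant times
$$X_n=\sum_{i\le n}\kappa_{Z_i}(q_{Z_i}-Y_i).$$
Hence $Z_{n+1}\le d$ if $X_n\le0$, and $Z_{n+1}\ge\min(d+1,Z_n+1)$ if $X_n>0$. Define
$$G_n=\sum_{i\le n}\kappa_{Z_i}(q_{Z_i}-p_{Z_i}),\qquad M_n=\sum_{i\le n}\kappa_{Z_i}(Y_i-p_{Z_i}).$$
Then $G_n=M_n+X_n$, and $M_n$ is a martingale with predictable variation $V_n$. For a given scenario, $G_n$ and $V_n$ depend only on the dose record.

Along (B.1) we have $G_n'=-V_n$. So under any time-to-event design, (B.2) gives
$$\psi_n=G_n^2-V_n-\Lambda_n.\tag{C.1}$$

**Lemma C.1.** *Let $p$ range over a compact subset of $\mathcal P_d$. Under the complete-data CRM:*

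*(1) There is $b>0$ such that $\mathrm E\exp(b\sum_{n\ge m}X_n^2/n^2)\to1$ uniformly as $m\to\infty$.*

*(2) Almost surely, only doses $d$ and $d+1$ are used from some point on, and both have positive limiting frequencies.*

*Proof.* Put
$$\Psi_n=|X_n|+2(d+1-Z_{n+1})_+\,1(X_n>0).$$
Its increments are bounded. When $|X_n|>1$, its conditional drift is bounded above by a negative constant, as three cases show.

- If $X_n<-1$, the next dose $z$ is at most $d$, and the drift is $-\kappa_z(q_z-p_z)$.
- If $X_n>1$ and $z>d$, the drift is $-\kappa_z(p_z-q_z)$.
- If $X_n>1$ and $z\le d$, the second term of $\Psi_n$ falls by 2 and the first rises by at most 1.

Consequently, there are $\zeta>0$ and $\varrho\in(0,1)$ such that
$$\mathrm E(e^{\zeta\Psi_{n+1}}\mid\text{past})\le\varrho e^{\zeta\Psi_n}+C.$$
In particular, $\Pr(\Psi_n>n^{1/4})\le Ce^{-\zeta n^{1/4}}$.

For $H_n=1+e^{\zeta(\Psi_n-n^{1/4})}$, the same inequality gives
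$$\mathrm E(H_{n+1}\mid\text{past})\le(1+Ce^{-\zeta n^{1/4}})\,H_n\Big(\frac{1+\varrho}2\Big)^{1(\Psi_n>n^{1/4})}.$$
Since $H_n\ge1$, iteration shows that $\nu=\#\{n:\Psi_n>n^{1/4}\}$ satisfies $\mathrm Ee^{2b\nu}\le C$, where $e^{2b}=2/(1+\varrho)$. Because $|X_n|\le n$,
$$\sum_{n\ge m}\frac{X_n^2}{n^2}\le\sum_{n\ge m}n^{-3/2}+\nu\,1(\Psi_n>n^{1/4}\text{ for some }n\ge m).$$
Part (1) follows by the Cauchy–Schwarz inequality.

Almost surely, $X_n=O(n^{1/4})$ and the number of non-DLTs grows linearly. The second derivative of the working log-likelihood near $\alpha_d$ is therefore eventually below a negative constant times $n$. This gives $\hat\alpha_n\to\alpha_d$, so eventually only doses $d$ and $d+1$ are used.

Finally, $G_n=M_n+X_n=o(n)$ gives
$$N_d\kappa_d(q_d-p_d)-N_{d+1}\kappa_{d+1}(p_{d+1}-q_{d+1})=o(n).$$
Both coefficients are positive, which proves (2). ∎

### C.2. Proof of Theorem 4.3

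Use the family (B.1) through the given scenario, with $t\sim\mathrm N(0,1/L)$. For large $N$, the scenarios on $\mathcal I$ lie in $\Theta$. Put $v_*=\min_z\kappa_z^2\sigma_z^2$ at $p^0$. By (C.1), $F=\Gamma-\Phi$.

Lemmas B.3 and C.1 give, uniformly on $\mathcal I$,
$$\log\mathrm E_Pe^{x\Gamma/\sqrt L}\le C_1x^2+o(1).\tag{C.2}$$
Here $C_1$ depends only on $p^0$, the skeleton and the target.

(1) Suppose that, along a subsequence, the divergence is at most $K$ and the expected duration is at most $DL^{3/2}$ throughout $\Theta$, for some $D>0$. Finite divergence forces the design to treat $N$ patients. This holds for all $t$, since the laws of the observations of at most $N$ patients are mutually absolutely continuous.

Apply Lemma B.2 with $u=\min_zu_z$ and $y=w_*/(D\sqrt L)$. Together with (B.3), it gives
$$\mathrm E_Q(\Gamma\mid\mathcal I)\ge\Big(\frac{v_*w_*}{2D}-o(1)\Big)\sqrt L.$$
Average (B.5) over $\mathcal I$, with $H=x\Gamma/\sqrt L$. We obtain
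$$K\ge\frac{xv_*w_*}{2D}-C_1x^2\qquad\text{for all }x>0.$$
Optimizing over $x$ yields $D\ge v_*w_*/(4\sqrt{C_1K})$.

(2) We may truncate or pad the trial to exactly $N$ patients. This adds at most $W$ days and cannot increase the total variation distance.

Under the prior, $\mathrm{Dur}=o_P(L^{3/2})$. Lemma B.2 with $y=\eta/\sqrt L$, for arbitrarily large fixed $\eta$, shows that $\Phi/\sqrt L\to\infty$ in probability. By (B.3), the same is true of $\Gamma/\sqrt L$.

Thus, for each fixed $B$, the prior average of $Q_h(\Gamma>B\sqrt L)$ over $\mathcal I$ tends to one. By (C.2), $P_h(\Gamma>B\sqrt L)\le Ce^{-B}$ uniformly on $\mathcal I$. Let $B\to\infty$. ∎

### C.3. Proof of the Lower Bound in Theorem 4.2

*The design.* The trial has $J$ successive phases. Phase $z$ treats $N'=\lfloor N/(2J)\rfloor$ *main* patients at dose $z$. They are split into blocks with endpoints
$$e_0=n_0-1,\qquad e_{j+1}=\min(e_j+\lfloor e_j/L^2\rfloor,\,N').$$
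After each block, $\lceil\log_2(N+1)\rceil$ *signal* patients receive doses 1 and 2. Their doses spell, in binary, the number of DLTs so far among the main patients of the phase. The final selection is always dose 1.

There are $O(L^3)$ blocks and $O(L^4)$ signal patients, so the sample size is at most $N$ for large $N$.

For main patient $n\ge n_0$ of phase $z$, let $e(n)$ be the last endpoint below $n$, and let $k_n$ be the number signaled there. Put
$$G_n=k_n-e(n)p_z,\qquad V_n=n\sigma_z^2.$$
Define $\Gamma_z$, $\Phi_z$ and $F_z$ as in Appendix B, with horizon $N'$, with $\kappa_z=1$, and with $\Lambda_n$ summed over the main patients of the phase only.

Fix an interior scenario of $\Theta$, and keep its onset distributions fixed. Perturb the $J$ logits by independent variables $t_z\sim\mathrm N(0,1/L)$, and let $\mathcal I=\{\max_z|t_z|\le L^{-1/4}\}$.

*Under the complete-data design.* Let $M_n$ be the centered DLT count of the first $n$ main patients in the phase. Then $X_n=G_n-M_n=M_{e(n)}-M_n$.

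In a block of size $k$, Hoeffding's inequality gives $\mathrm Ee^{X_n^2/k}\le3$. The block's contribution to $\Xi$ is at most $L^{-4}$ times the average of $X_n^2/k$ over the block. Jensen's inequality and independence of the blocks give
$$\mathrm Ee^{b\Xi}\le3^{O(b/L)}\to1\qquad\text{for every fixed }b>0.$$
The $\Gamma_z$ are independent. Letting $b\to\infty$ in Lemma B.3 gives, uniformly on $\mathcal I$ and for fixed $x_z>0$,
$$\log\mathrm E_P\exp\Big(\sum_z\frac{x_z\Gamma_z}{\sigma_z^2\sqrt L}\Big)\le2\sum_zx_z^2+o(1).\tag{C.3}$$

*Under a time-to-event design.* Suppose the divergence is at most $K$ on $\Theta$. The dose record then lies almost surely in the support of $P_h$. By mutual absolute continuity, this holds for all values of the $t_z$. In particular, the main patients receive their prescribed doses, and $0\le k_n\le n$.

Apply Lemma B.1 to $t_z$. Here $\mathcal D_n$ contains the other coordinates of the prior and the information at the assignment of main patient $n$. We have $G_n'=-e(n)\sigma_z^2$. Allowing for the signal patients, (B.2) gives $-\ell_n''\le V_n-\Lambda_n+O(L^4)$. Hence
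$$\psi_n\le G_n^2-V_n-\Lambda_n+O(n/L^2+L^4),$$
and $F_z\le\Gamma_z-\Phi_z+o(1)$. The derivative bounds of Lemma B.1 hold because $n\ge L^5$, so (B.3) applies to $F_z$.

Pass to a subsequence along which $\sup_\Theta\mathrm E_h\mathrm{Dur}/L^{3/2}$ converges to its limit inferior $D$, which we may assume finite. Pass to a further subsequence along which the expected enrollment span of each phase, given $\mathcal I$ and divided by $L^{3/2}$, converges. These limits sum to at most $D$. Let $d_z$ be any number larger than the limit for phase $z$.

Lemma B.2 with $u=u_z$ and $y=w_z/(d_z\sqrt L)$, together with (B.3), gives
$$\mathrm E_Q\Big(\frac{\Gamma_z}{\sigma_z^2\sqrt L}\,\Big|\,\mathcal I\Big)\ge\frac{w_z}{2d_z}-o(1),$$
where $w_z$ is evaluated at the fixed scenario. Combine this with (C.3) and (B.5), taking $x_z=w_z/(8d_z)$. The result is
$$K\ge\sum_z\frac{w_z^2}{32d_z^2}.$$
By Hölder's inequality, $\sum_zw_z^{2/3}\le(32K)^{1/3}(\sum_zd_z)^{2/3}$. Therefore
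$$D\ge\frac{(\sum_zw_z^{2/3})^{3/2}}{\sqrt{32K}}.$$
Since $\Theta$ is a box, the interior scenario can be chosen with every $w_z$ arbitrarily close to $\bar w_z$. The onset distributions were fixed throughout, so the argument also covers designs that know them. ∎

## Appendix D. Large-Sample Properties

Write $\theta_n=c(n)/n$ and $A_N=\sum_{n\le N}\theta_n^2/n$.

### D.1. Proof of Theorem 4.4(1)

Since $A_\infty<\infty$ and $\theta_n$ is monotone, $\theta_n\to0$. Use resampling with $f_n=\min(1/2,2\theta_n)$ for $n\ge2$. By Lemma A.1, the divergence of the stream is bounded uniformly in its length. The likelihood ratios are thus uniformly integrable, and the infinite stream is absolutely continuous with respect to the i.i.d. law.

Monotonicity of $\theta_n$ gives $\sum_{j\le n}f_j\ge2c(n)-C$. The process $\exp(\frac12\sum_{j\le n}f_j-I_n)$ is a nonnegative supermartingale. By its maximal inequality, for some constant $C_2$, the event
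$$\{I_n\ge c(n)-C_2\text{ for all }n\}$$
has probability at least $1-e^{-1}$. Draw the copying indicators conditionally on this event. Absolute continuity is preserved.

Choose an integer $m\ge c(m)+C_2$, and put $m$ independent fair bits at the front of the stream. This also preserves absolute continuity, because $0<p<1$.

The function $c$ is subadditive. For $n>m$, surrogate $n$ therefore needs only real outcomes with index at most
$$n-m-I_{n-m}\le n-m-c(n-m)+C_2\le n-c(n).$$
Suspend enrollment only while a needed outcome has an open window. At such a time all later windows at that dose are also open, so $r_z>c(N_z)$. The design thus obeys $c$. The streams at different doses are independent, so $Q_h\ll P_h$. ∎

### D.2. Proof of Theorem 4.4(2)

Keep the notation of Section C.1, but now set
$$\beta_n=\frac{\theta_n}{n^2},\qquad\Gamma_N=\sum_{n\le N}\beta_n(G_n^2-V_n),\qquad\Phi_N=\sum_{n\le N}\beta_n\Lambda_n.$$
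Let $E$ be the event that, for some $\delta\in(0,1]$ and all $n$, at least $\delta n$ of the first $n$ patients receive dose $Z_n$.

*Under the CRM.* Let $p\in\mathcal P_d$. Lemma C.1(2) gives $P_h(E)=1$. Since $\sum_{n\ge i}\beta_n\le2\theta_i/i$, identity (B.4) with the new weights gives $\mathrm E\Gamma_M^2\le CA_N$.

By Lemma C.1(1), $\Xi_\infty=\sum_nX_n^2/n^2$ is finite almost surely. Hence
$$|\Gamma_N-\Gamma_M|\le2\Big(\Xi_\infty\sum_{n\le N}\frac{\theta_n^2M_n^2}{n^2}\Big)^{1/2}+\theta_1\Xi_\infty=O_P(\sqrt{A_N}).$$
It follows that
$$\Gamma_N/A_N\to0\quad\text{in }P_h\text{-probability}.\tag{D.1}$$

*The information bound.* Put a standard normal prior on $t$ in (B.1). The inequality $2\theta_n\theta_m\le\theta_n^2+\theta_m^2$ gives
$$\sum_{n\le N}\beta_n\sum_{m\le n}\beta_mm^2\le\tfrac32A_N.$$
Apply Lemma B.1 with weights $\beta_n/\sqrt{A_N}$, and use (C.1). Under the time-to-event design,
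$$(\Phi_N-\Gamma_N)_+=O_P(\sqrt{A_N}).\tag{D.2}$$

*The effect of the threshold.* We claim that
$$\liminf_N\Phi_N/A_N>0\quad\text{on }E.\tag{D.3}$$
Give patient $n$ the weight $\theta_n^2/n$, and cut the calendar into periods of $W$ days.

Suppose a period enrolls patients $m+1,\dots,m'$, with $1\le m\le m'<\infty$. At the end of its last day, only these patients have open windows. The design obeys $c$, so on $E$,
$$m'-m>\delta c(m')\ge\delta c(m).$$
The first $\lceil\delta c(m)\rceil$ patients of the period have indices at most $(2+\theta_1)m$. The period therefore has weight at least $\delta\theta_m^3/(2+\theta_1)^3$.

Fix $0<\varepsilon\le1/(2\theta_1)$. Call patient $n$ *early* if fewer than $\varepsilon c(n)$ of patients $1,\dots,n$ entered on day $\tau_n$. No patient on the first day is early.

On a day that begins after $j\ge1$ enrollments, an early patient has $n<2j$, and hence $c(n)\le2c(j)$. That day has at most $2\varepsilon c(j)$ early patients, of total weight at most $2\varepsilon\theta_j^3$. The early weight in the period is thus at most $2\varepsilon W\theta_m^3$.

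For $\varepsilon$ small enough, this is at most half the weight of the period. The first period and the period containing patient $N$ have bounded early weight. So the patients $n\le N$ who are not early have total weight at least $A_N/2-O(1)$.

Patients enrolled on day $\tau_n$ have no follow-up at that date. If $n$ is not early, then
$$\beta_n\Lambda_n\ge\varepsilon\Big(\min_z\kappa_z^2\sigma_z^2\Big)\frac{\theta_n^2}n.$$
This proves (D.3).

*Singularity.* By (D.2), there is a deterministic subsequence along which $(\Phi_N-\Gamma_N)_+/A_N\to0$ almost surely under the prior mixture. For almost every $t$, (D.3) then gives $\liminf\Gamma_N/A_N>0$ along this subsequence, $Q_h$-almost surely on $E$.

If also $p(t)\in\mathcal P_d$, then (D.1) provides a further subsequence along which $\Gamma_N/A_N\to0$, $P_h$-almost surely. The event that $E$ holds and this convergence occurs depends only on the dose sequence. It has $P_h$-probability one and $Q_h$-probability zero.

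The set of $p$ for which the two laws are singular is measurable, being the zero set of the limit of their finite-dimensional Hellinger affinities. The argument applies to every line (B.1) in direction $\kappa$. Fubini's theorem in logit coordinates completes the proof. ∎
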